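\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Alg}{\textsc{LapSPRT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Wald--Wolfowitz Theorem for Differentially Private Sequential Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wald--Wolfowitz theorem says that the sequential probability ratio test (SPRT) has the smallest expected sample size under both hypotheses at once, among all tests whose error rates are no larger. The theorem is exact and needs no regularity conditions. Existing optimality guarantees for differentially private sequential tests lose a multiplicative factor in the sample size. At conventional error rates, such a factor can cancel the whole benefit of testing sequentially.

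We prove a private Wald--Wolfowitz theorem whose only loss is a universal constant factor $C$ in the privacy parameter. For every pair of distributions, all error rates $\alpha,\beta\le1/3$ and every $\eps\le1$, we give an $\eps$-differentially private truncated SPRT with Laplace noise that meets these error rates. Its expected sample sizes under both hypotheses are no larger than those of any $(\eps/C)$-differentially private test that meets them. The statement is false for $C=1$. The proof rests on a private form of Wald's information inequality, with a privacy term that is quadratic near zero, and on a matching converse. As a consequence, for close Bernoulli hypotheses the best $\eps$-private test exceeds Wald's non-private lower bound by $\Theta(1/\eps^2)$ observations, however small the effect size.
\end{abstract}

\section{Introduction}

A sequential test reads observations one at a time and stops when it can decide between a null hypothesis $H_0$ and an alternative $H_1$. It is judged by four numbers: its Type I error, its Type II error, and its expected sample sizes under $H_0$ and $H_1$. For simple hypotheses and i.i.d.\ data, Wald and Wolfowitz \cite{WW48} proved that Wald's SPRT \cite{Wal45} settles the trade-off among them. No test with equal or smaller error rates is faster under either hypothesis.

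The SPRT is not private. The moment at which a clinical trial stops is public, and it says a great deal about the last patients enrolled. Zhang, Mei and Cummings \cite{ZMC22} therefore proposed to design differentially private \cite{DMNS06} sequential tests and to judge them by the same four numbers. Their algorithm truncates the log-likelihood ratios and monitors the sum with two noisy thresholds. They used Gaussian noise and R\'enyi privacy. They expected Laplace noise, the standard choice for pure differential privacy, to destroy the good properties of the SPRT, and they left the analysis of its overshoot as an open problem.

Behind their work is the question of whether any private test is optimal in the way that the SPRT is. A guarantee up to a constant factor in the sample size does not answer this question, because at a level such as $0.05$ the advantage of the SPRT over a fixed-sample test is itself a constant factor. In this paper we show that a test of their type, run with Laplace noise and suitably tuned, is optimal in all four numbers once it is given a constant factor in the privacy parameter.

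\subsection{Our contribution}

Our main result, Theorem~\ref{thm.main}, gives one $\eps$-private test that is at least as fast, under each hypothesis, as every $(\eps/C)$-private test with the prescribed error rates. The constant $C$ is universal. There is no assumption on the distributions, no relation between the two error rates, and no limit is taken. Theorem~\ref{thm.fail} shows that $C=1$ is impossible.

The result follows from two inequalities that describe the trade-off between privacy, error rates and sample size. Let $f_0,f_1$ be the densities and $n$ the expected sample size under $H_1$. For a density $h$ within a factor $e^2$ of $f_1$, put $u=\eps n\,\TV(h,f_0)$. Every $\eps$-private test with errors at most $\alpha,\beta$ satisfies
\[
\kl(1-\beta,\alpha)\le n\,D(f_1\|h)+C\min\{u,u^2\}\qquad\text{for every such }h
\]
(Theorem~\ref{thm.lower}). Our test satisfies the reverse inequality for some such $h$, with a smaller positive constant in place of $C$ (Theorem~\ref{thm.upper}). It does so under both hypotheses at once.

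These inequalities also compare tests with the \emph{same} $\eps$. At fixed error rates, and for every pair of distributions, the number of observations that our test uses beyond Wald's non-private lower bound is optimal up to a constant (Corollary~\ref{cor.same}). For hypotheses at small distance $\delta$, this number is $\Theta(\eps^{-2})$ for Bernoulli data and $\Theta(\eps^{-2}\log(1/\delta))$ for Gaussian data, out of a total of order $\delta^{-2}$ (Corollary~\ref{cor.ex}).

The universal constants produced by our proof are very large, and we have not tried to optimize them. The comparison class consists of tests with pure differential privacy. We make no optimality claim against relaxed notions.

\subsection{Related work}

Wang et al.\ \cite{WSY20} privatized the SPRT under a weaker, data-dependent notion of privacy. After \cite{ZMC22}, Michel, Basu and Kaufmann \cite{MBK25} gave a calibrated private SPRT with Laplace or Gaussian noise, along with the lower bound $\kl(1-\beta,\alpha)/\min\{D(f_1\|f_0),\eps\TV(f_0,f_1)\}$. For close Bernoulli hypotheses, their bounds match up to a constant factor as the errors tend to zero.

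The closest work is by Jacobsen et al.\ \cite{JGB26}. They identified the optimal growth rate of a private e-value as $\inf_q\{D(q\|f_0)+\eps\TV(q,f_1)\}$. They also proved the corresponding lower bound for sequential tests and constructed e-processes that meet it up to a multiplicative factor. The linear term in our lower bound is a variant of theirs, and the use of an intermediate distribution together with group privacy appears there and in \cite{CKM19}. Such linear bounds reduce to Wald's non-private bound when the log-likelihood ratio is small compared with $\eps$. The quadratic term is what detects the cost of privacy in that case.

For fixed samples, Canonne et al.\ \cite{CKM19} showed that a noisy truncated likelihood ratio test has optimal sample size up to a constant factor. Awan and Slavkovi\'c \cite{AS18} found most powerful private tests for binomial data. Chen, Pasupathy and Awan \cite{CPA26} obtained asymptotic relative efficiency one under Gaussian differential privacy. Truncated likelihood ratios, and their analysis by stochastic comparison with a nearby pair of distributions, go back to Huber \cite{Hub65}.

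\section{Preliminaries}

Section~\ref{s.seq} fixes notation for sequential tests, and Section~\ref{s.dp} recalls differential privacy. The letters $c,C$ denote positive universal constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

\subsection{Sequential hypothesis testing}\label{s.seq}

Under $H_i$, the stream $X=(x_1,x_2,\dots)$ is i.i.d.\ with density $f_i$, where $f_0$ and $f_1$ define different distributions. We write $\Pr_i$ and $\E_i$ for this law, and $\Pr_g$ and $\E_g$ when the density is $g$. Kullback--Leibler divergence is denoted by $D$, its binary version by $\kl$, and total variation distance by $\TV$.

A \emph{test} is a randomized algorithm that outputs a stopping time $T\ge0$ and a decision $d\in\{0,1\}$, such that $\Pr[T=t,d=j\mid X]$ depends only on $x_1,\dots,x_t$. Throughout, $\alpha,\beta\in(0,1/3]$. A test is \emph{valid} if it halts almost surely under both hypotheses, $\Pr_0[d=1]\le\alpha$, and $\Pr_1[d=0]\le\beta$. Put
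\[
L_1=\log\tfrac1\alpha,\qquad L_0=\log\tfrac1\beta,\qquad K_1=\kl(1-\beta,\alpha),\qquad K_0=\kl(1-\alpha,\beta).
\]
Then $L_i\ge1$ and $cL_i\le K_i\le L_i$.

\begin{theorem}[Wald's inequality \cite{Wal45}]
Every valid test has $\E_i[T]\ge W_i:=K_i/D(f_i\|f_{1-i})$ for $i=0,1$.
\end{theorem}

\subsection{Differential privacy}\label{s.dp}

\begin{definition}[Differential privacy \cite{DMNS06}]
A test is $\eps$-DP if $\Pr[(T,d)\in\mathcal S\mid X]\le e^\eps\Pr[(T,d)\in\mathcal S\mid X']$ for all streams $X,X'$ that differ in one entry and all sets $\mathcal S$ of outcomes. Never halting counts as an outcome.
\end{definition}

This implies the R\'enyi privacy used in \cite{ZMC22}, at every order. Throughout, $\eps\in(0,1]$. Our benchmark is
\[
N_i(\eps)=\inf\{\E_i[T]:\ (T,d)\text{ is valid and }\eps\text{-DP}\}.
\]
The infima for $i=0$ and $i=1$ are taken separately.

\section{Optimal Private Sequential Testing}

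Section~\ref{s.alg} describes the test and Section~\ref{s.thm} states its guarantees. Proofs not given here are in Appendix~\ref{app}.

\subsection{\Alg\ algorithm}\label{s.alg}

As in \cite{ZMC22}, the test runs two copies of \textsc{AboveThresh} \cite{DNR09,DR14}, which we call \emph{sides}. Side $i$ accumulates evidence for $H_i$. All noise variables are independent with density $e^{-|z|}/2$, and $F$ denotes their distribution function.

\begin{algorithm}[H]
\caption{\Alg}
\begin{algorithmic}
\State \textbf{Input:} stream $X$; for $i=0,1$, a score $\xi_i$, threshold $b_i$, noise scale $\sigma_i$ and look probability $p_i$
\State Draw $Z^0$ and $Z^1$
\For{$t=1,2,\dots$}
\For{$i=0,1$}
\State Let $S^i_t=\sum_{j\le t}\xi_i(x_j)$
\State With probability $p_i$, \emph{look}: draw $Z^i_t$ and raise an \emph{alarm} if $S^i_t+\sigma_iZ^i_t\ge b_i+\sigma_iZ^i$
\EndFor
\State If side $i$ raised an alarm, halt and output $d=i$, breaking a tie by a fair coin
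\EndFor
\end{algorithmic}
\end{algorithm}

Let $\ell=\log(f_1/f_0)\in[-\infty,\infty]$, with $\ell=0$ where both densities vanish. Let $\psi_A$ be $\ell$ truncated to $[-A,A]$. Define
\[
J(A)=\E_1\psi_A-\E_0\psi_A,\qquad
\eta(A)=\int\big[(f_1-e^Af_0)_++(f_0-e^Af_1)_+\big],\qquad
\rho(A)=\frac{A\eta(A)}{J(A)}.
\]
Here $J$ measures the information in one truncated observation, and $\rho$ is the share of it that comes from mass beyond the truncation level. We also use the recentered scores and associated densities
\[
\xi_1^A=\psi_A+\log\E_1e^{-\psi_A},\qquad
\xi_0^A=-\psi_A+\log\E_0e^{\psi_A},\qquad
h_i^A=f_ie^{-\xi_i^A}.
\]
Thus $\xi_i^A$ is the exact log-likelihood ratio of $f_i$ against $h_i^A$, which serves as a surrogate for $f_{1-i}$.

The parameters depend on a small universal constant $s$ and a large universal constant $M$, both fixed in the proof. There are two cases.

\paragraph{Fine setting.} Suppose that $\rho(A)\le s$ for some $A\in[\frac{s\eps}{12M},\frac{s\eps}{12}]$, and let $A_*$ be the largest such $A$. Put $\tilde L_i=\max\{L_i,s^{-1/2}\}$. Let $A_i$ be the largest $A\le A_*$ with
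\begin{equation}\label{balance}
\tilde L_i\,\rho(A)\ge s\,(A/A_*)^2.
\end{equation}
The function $\rho(A)/A^2$ is continuous, nonincreasing and unbounded near $0$. So $A_i$ exists, and equality holds in \eqref{balance} if $A_i<A_*$. Set
\[
r_i=A_i/A_*,\qquad \xi_i=\xi_i^{A_i},\qquad \sigma_i=sr_i,\qquad p_i=J(A_i)/\sigma_i^2.
\]
Finally, choose $b_0,b_1\ge1/2$ so that the error rates are exactly $\alpha$ and $\beta$. This calibration does not use the data.

\paragraph{Coarse setting.} Otherwise put $A_0=A_1=A=\eps/12$ and
\[
\xi_1=-\xi_0=\psi_A-\tfrac12(\E_0\psi_A+\E_1\psi_A),\qquad \sigma_i=1,\qquad p_i=J(A)/40,\qquad b_i=8(L_i+1).
\]
In this case information grows so quickly with the privacy parameter that crude tuning suffices.

\paragraph{Comparing to \textsc{PrivSPRT}.} Besides the noise distribution, the fine setting differs from the algorithm of \cite{ZMC22} in two ways. First, each side has its own recentered score, whose truncation level balances the information lost to truncation against the noise variance. Second, a side looks about once in the time its statistic takes to move one noise scale. This keeps the Laplace overshoot of order $\sigma_i$ however long the test runs (Lemma~\ref{lem.over}).

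\subsection{Theoretical results on privacy, error rates, and sample size}\label{s.thm}

\paragraph{Privacy.} The usual argument for \textsc{AboveThresh} applies to each side.

\begin{theorem}[Privacy]\label{thm.priv}
\Alg\ is $\eps$-DP.
\end{theorem}

\paragraph{Error rates.} The main point is that exact calibration is possible.

\begin{theorem}[Error Rates]\label{thm.err}
The thresholds required in the fine setting exist, and \Alg\ is valid in both settings.
\end{theorem}

\paragraph{Sample size.} We begin with a bound that holds for all private tests.

\begin{theorem}[Private Wald Inequality]\label{thm.lower}
Consider a valid $\eps$-DP test with $n=\E_i[T]<\infty$. Let $h$ be a density with $f_i\le e^Bh$, where $B\ge1$, and put $u=\eps n\,\TV(h,f_{1-i})$. Then
\[
K_i\le n\,D(f_i\|h)+\min\{2u,\ CB^2u^2\}.
\]
\end{theorem}

The quadratic term arises as follows. A private test can respond to the difference between $h$ and $f_{1-i}$ only to the extent that its decision is random given the data. We measure this randomness by running the test twice on the same stream. Optional stopping shows that the two runs rarely disagree if the test nearly attains Wald's bound for $h$ against $f_i$. Roughly, randomness $y$ gains at most $uy$ and loses at least $y^2$.

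\begin{theorem}[Sample Size]\label{thm.upper}
For each $i\in\{0,1\}$, let $n=\E_i[T]$ be the expected sample size of \Alg. Then $n<\infty$, and there is a density $h$ with $e^{-2}f_i\le h\le e^2f_i$ such that, for $u=\eps n\,\TV(h,f_{1-i})$,
\[
K_i\ge n\,D(f_i\|h)+c\min\{u,u^2\}.
\]
\end{theorem}

In the fine setting, the proof treats \Alg\ as a test of $f_i$ against its surrogate. For that problem the overshoot costs only a second-order amount of information. On the other hand, the true error rate is smaller than the error rate under the surrogate. Condition \eqref{balance} makes this gain exceed the cost.

\paragraph{Optimality.} The two inequalities give the main result.

\begin{theorem}[Private Wald--Wolfowitz Theorem]\label{thm.main}
There is a universal constant $C_0$ with the following property. For all $f_0\ne f_1$, $\alpha,\beta\in(0,1/3]$ and $\eps\in(0,1]$, \Alg\ is valid, is $\eps$-DP, and satisfies
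\[
\E_0[T]\le N_0(\eps/C_0)\qquad\text{and}\qquad \E_1[T]\le N_1(\eps/C_0).
\]
\end{theorem}

\begin{proof}
Take $n,h,u$ from Theorem~\ref{thm.upper}. Suppose that a valid $(\eps/C_0)$-DP test has expected sample size $\theta n$ under $H_i$, with $\theta<1$. For large $C_0$, Theorem~\ref{thm.lower} with $B=2$ gives the contradiction
\[
K_i\le\theta\big(nD(f_i\|h)+(C/C_0)\min\{u,u^2\}\big)\le\theta K_i.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor.same}
For $i=0,1$, \Alg\ satisfies
\[
\E_i[T]\asymp N_i(\eps)\asymp\frac{L_i}{J(\eps)}
\qquad\text{and}\qquad
\E_i[T]-W_i\le CL_i^2\,\big(N_i(\eps)-W_i\big).
\]
\end{corollary}

No algorithm can satisfy Theorem~\ref{thm.main} with $C_0=1$.

\begin{theorem}\label{thm.fail}
Let $f_i$ be the point mass at $i\in\{0,1\}$. For every $\eps\le1$ and $\beta\le1/3$, there are arbitrarily small $\alpha$ for which no valid $\eps$-DP test attains both $N_0(\eps)$ and $N_1(\eps)$.
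\end{theorem}

\section{Testing on Bernoulli and Gaussian Data}

We now specialize to the two models simulated in \cite{ZMC22}, with fixed error rates and a small effect size $\delta$. In both models $W_i\asymp L_i/\delta^2$.

\begin{corollary}\label{cor.ex}
Fix $\alpha,\beta,\eps$. For all sufficiently small $\delta$ and for $i=0,1$, both $N_i(\eps)$ and the expected sample size $\E_i[T]$ of \Alg\ are
\begin{align*}
&W_i+\Theta\big(\eps^{-2}\big)&&\text{for }\mathrm{Ber}(\tfrac12-\delta)\text{ against }\mathrm{Ber}(\tfrac12+\delta),\\
&W_i+\Theta\big(\eps^{-2}\log(1/\delta)\big)&&\text{for }\mathcal N(0,1)\text{ against }\mathcal N(\delta,1).
\end{align*}
The implied constants are universal.
\end{corollary}

Thus, with binary outcomes, the expected number of extra patients needed to make a sequential trial private stays bounded as the effect shrinks and the trial grows.

\appendix
\section{Omitted Proofs}\label{app}

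Exchanging the hypotheses exchanges the two sides, so we usually treat only $i=1$. We let both sides run indefinitely and write $\tau_i\le\infty$ for the first alarm of side $i$. Put $\varphi(z)=e^{-z}-1+z$. Until $s$ and $M$ are fixed in Section~\ref{app.upper}, no constant depends on them, and $s$ is assumed to be below a sufficiently small universal constant.

\subsection{Proof of privacy}

\begin{proof}[Proof of Theorem~\ref{thm.priv}]
Fix side $i$ and its look times. On neighboring streams $X,X'$, the sums $S_t^i$ differ by at most $2A_i$. Suppose that a realization of the noise gives $\tau_i=t$ on $X$. Adding $2A_i/\sigma_i$ to $Z^i$ and $4A_i/\sigma_i$ to $Z_t^i$ then gives $\tau_i=t$ on $X'$. For $t=\infty$, only the first shift is needed. The shifts change the noise density by a factor of at most $e^{6A_i/\sigma_i}$.

The sides are independent given the data, so the test is $\eps_*$-DP with $\eps_*=6A_0/\sigma_0+6A_1/\sigma_1$. This equals $\eps$ in the coarse setting and $12A_*/s\le\eps$ in the fine setting.
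\end{proof}

Because $Z^1$ is only shifted upward, the proof also shows that for every $R$,
\begin{equation}\label{shift}
\Pr[T=t,\,d=1,\,Z^1\ge-R\mid X']\ge e^{-1}\Pr[T=t,\,d=1,\,Z^1\ge-R\mid X].
\end{equation}

\subsection{Proof of the private Wald inequality}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Let $I=D(f_1\|h)\le B$, $S_t=\sum_{j\le t}\log(f_1/h)(x_j)$ and $\Lambda_t=e^{S_t}$. Then $\Lambda$ is a $\Pr_h$-martingale. Put $v_1=(1-\beta)/\alpha$ and $v_0=\beta/(1-\alpha)$. Validity gives $\E_0v_d\le1$ and $\E_1\log v_d\ge K_1$.

Let $\kappa=(e^\eps-1)\TV(h,f_0)$, so that $\kappa n\le2u$. Call a function $w\ge0$ of the stream \emph{stable} if changing one entry changes $w$ by a factor of at most $e^\eps$. Integrating a stable function over one entry gives $|\int w\,(h-f_0)|\le\kappa\inf w$. Hence switching the law of one entry between $f_0$ and $h$ changes $\E w$ by a factor of at most $e^\kappa$.

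\emph{Step 1: the linear bound.} By stability, $\Pr_h[T=t,d=j]\le e^{\kappa t}\Pr_0[T=t,d=j]$. Therefore $\E_1[v_de^{-S_T-\kappa T}]\le1$. Jensen's inequality and Wald's identity give $K_1\le nI+2u$.

This proves the theorem unless $0<u<c_0/B$, where $c_0$ is a small constant, so assume that this holds. Then $nI\ge cL_1$, and $1/\kappa\ge cL_1/(Iu)\ge c/c_0$ is large. Hence $t_*=\lfloor1/(20\kappa)\rfloor$ satisfies $t_*I\ge cL_1/u$. Consider the truncated test $\tilde T=\min\{T,t_*\}$, $\tilde d=d\,\one\{T\le t_*\}$, which is also $\eps$-DP.

\emph{Step 2: sensitivity requires randomness.} For $1\le j\le t_*$, let
\[
w_{j,k}=\Pr[\tilde T\ge j,\ \tilde d=k\mid X],\qquad w_j=\min\{w_{j,0},w_{j,1}\},\qquad G_j=w_{j,0}+w_{j,1}.
\]
These functions are stable, and $G_j$ depends only on $x_1,\dots,x_{j-1}$. As a function of $x_j$ alone, $\Pr[\tilde d=1\mid X]$ differs by a constant from $w_{j,1}$, and also from $-w_{j,0}$. Its oscillation is therefore at most $(e^\eps-1)\inf_{x_j}w_j$. Switching the first $t_*$ entries from $f_0$ to $h$ one at a time, and using the stability of $w_j$, gives
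\begin{equation}\label{hybrid}
\Pr\nolimits_h[\tilde d=1]-\Pr\nolimits_0[\tilde d=1]\le\kappa e^{\kappa t_*}\sum_{j\le t_*}\E_hw_j.
\end{equation}

\emph{Step 3: two runs on the same data.} Let $Q=|\Lambda_{\tilde T}-v_{\tilde d}|$. We claim that
\begin{equation}\label{tworuns}
(v_1-v_0)\,\E_hw_j\le2\,\E_h[Q;\ \tilde T\ge j].
\end{equation}
Fix $x_1,\dots,x_{j-1}$ with $G_j>0$. Conditioned on $\tilde T\ge j$, the truncated test is a randomized stopping rule for the remaining data. Draw these data from $h$ and run the rule twice with independent coins. Call the results $(T',d',Q')$ and $(T'',d'',Q'')$. Then
\[
\Pr[d'\ne d''\mid X]=2w_{j,0}w_{j,1}/G_j^2\ge w_j/G_j.
\]
Partition the sample space into four events, according to which run stops first (ties going to the first run) and what that run decides. Each such event $\mathcal E$ is determined at time $\min\{T',T''\}$, so optional stopping gives $\E[\Lambda_{T'}-\Lambda_{T''};\mathcal E]=0$. Also, $v_{d'}-v_{d''}$ does not change sign on $\mathcal E$. Hence
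\[
(v_1-v_0)\Pr[d'\ne d'',\ \mathcal E]=\big|\E[v_{d'}-v_{d''};\mathcal E]\big|\le\E[Q'+Q'';\mathcal E].
\]
Sum over the four events, multiply by $G_j$, and average over $x_1,\dots,x_{j-1}$. This proves \eqref{tworuns}.

\emph{Step 4: conclusion.} Let $\gamma=3\kappa\tilde T\le3/20$. Since $\E_0v_{\tilde d}\le1$, \eqref{hybrid} and \eqref{tworuns} give $\E_h[v_{\tilde d}-\gamma Q]\le1$. The integrand is nonnegative where $\Lambda_{\tilde T}=0$. With $U=S_{\tilde T}-\log v_{\tilde d}$, a change of measure therefore gives $\E_1[e^{-U}-\gamma|1-e^{-U}|]\le1$. As $\E_1S_{\tilde T}\le nI$,
\[
K_1-nI\le\E_1\Xi,\qquad\text{where }\ \Xi=\log v_d-S_{\tilde T}+1-e^{-U}+\gamma|1-e^{-U}|.
\]
We always have $\Xi\le L_1+2-S_{\tilde T}$. On $\{T\le t_*\}$ we also have
\[
\Xi\le\max_\pm\max_z\{-z+(1\pm\gamma)(1-e^{-z})\}=\max_\pm\{\pm\gamma-\log(1\pm\gamma)\}\le\gamma^2.
\]
Consequently,
\begin{equation}\label{twoterms}
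K_1-nI\le9\kappa^2\,\E_1[T^2;\ S_T\le L_1+2]+\E_1(L_1+2-S_{t_*})_+.
\end{equation}
For $0\le y\le e^B$ we have $y\log y-y+1\le CB(\sqrt y-1)^2$. Hence $\int\sqrt{f_1h}\le e^{-cI/B}$. The maximal inequality for the supermartingale $e^{-S_t/2}$ now gives
\[
\Pr\nolimits_1[T\ge k,\ S_T\le L_1+2]\le\E_1e^{(L_1+2-S_k)/2}\le e^{(L_1+2)/2-cIk/B}.
\]
So the first term in \eqref{twoterms} is at most $C(\kappa BL_1/I)^2\le CB^2u^2$. Since $z_+\le e^{z/2}$, the second is at most $e^{(L_1+2)/2-cL_1/(Bu)}$, which is at most $CB^2u^2$ when $c_0$ is small.
\end{proof}

\subsection{Properties of the truncated scores}

\begin{lemma}\label{lem.trunc}
Let $0<A\le1$, and abbreviate $\psi=\psi_A$, $J=J(A)$ and $\eta=\eta(A)$.
\begin{enumerate}
\item[(a)] The function $J(\cdot)$ is positive, nondecreasing and concave, with $J(0)=0$ and $J'\ge\eta$ almost everywhere. Moreover $A\eta\le J\le A^2+A\eta$ and $\E_0\psi^2+\E_1\psi^2\le2.2J$.
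\item[(b)] We have $|\xi_1^A-\psi|\le\min\{A,3\eta\}$, $\TV(h_1^A,f_0)\le\eta$ and $D(f_1\|h_1^A)\le CJ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|f_1-f_0|=(f_0+f_1)\tanh(|\ell|/2)$,
\begin{equation}\label{Jid}
J=\int|f_1-f_0|\min\{|\ell|,A\}=\int(f_0+f_1)\,|\psi|\tanh\frac{|\psi|}2+\frac{2A\eta}{1+e^A}.
\end{equation}
The first expression gives $J'=\int_{|\ell|>A}|f_1-f_0|\ge\eta$, concavity, and $A\eta\le J$. The second gives the rest of (a), because $0.46y\le\tanh(y/2)\le y/2$ on $[0,1]$.

Let $\nu=f_1e^{-\psi}-f_0=e^{-A}(f_1-e^Af_0)_+-(f_0-e^Af_1)_+$ and $z=\E_1e^{-\psi}=1+\int\nu$. Then
\begin{equation}\label{nu}
zh_1^A=f_0+\nu,\qquad \eta/e\le\int|\nu|\le\eta,\qquad \int\psi\nu=A\int|\nu|.
\end{equation}
As $z\in[e^{-A},e^A]$, we get $|\log z|\le\min\{A,3\eta\}$. Also $\int|h_1^A-f_0|\le|z-1|+\int|\nu|\le2\eta$. Finally, $D(f_1\|h_1^A)=\E_1\varphi(\xi_1^A)\le C(\E_1\psi^2+A\eta)\le CJ$.
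\end{proof}

In the fine setting we use the notation
\[
h_i=h_i^{A_i},\quad \underline A=\min_iA_i,\quad \bar A=\max_iA_i,\quad J=J(\underline A),\quad m=\bar A\,\eta(\underline A)/J,\quad \chi=\xi_0+\xi_1.
\]
The number $m$ measures the mismatch between the two sides.

\begin{lemma}\label{lem.mom}
In the fine setting, the following hold for every $g\in\{f_0,f_1,h_0,h_1\}$.
\begin{enumerate}
\item[(a)] We have $\rho(A_i)\le sr_i^2$, $J(A_i)\le2A_i^2$, $\eta(A_i)\le2sA_i$, $|\xi_i|\le2A_i\le\sigma_i/6$, $p_i\le1/72$ and $m\le sr_0r_1$. If $A_j<A_i$, then $\tilde L_i=L_i$, $m=sr_0r_1/\tilde L_j$ and $r_i/r_j\le L_i/\tilde L_j$.
\item[(b)] Both $J(A_i)$ and $\E_g\xi_i^2$ equal $(1+O(s))J$. Also $\E_g\xi_i=\pm(\frac12+O(s))J$, with the plus sign exactly when $g\in\{f_i,h_{1-i}\}$.
\item[(c)] We have $|\E_g\chi|+\E_g\chi^2\le CmJ$. If $A_0=A_1$, then $\chi$ is constant.
\item[(d)] There is a coupling of $x\sim h_1$ and $x'\sim f_0$ with $\ell(x')\le\ell(x)$. It satisfies $\E[\xi_1(x)-\xi_1(x')]\asymp A_1\eta(A_1)$.
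\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound on $\rho(A_i)$ follows from the choice of $A_*$ if $r_i=1$, and from equality in \eqref{balance} otherwise. The next four bounds follow from Lemma~\ref{lem.trunc} and $\sigma_i\ge12A_i$. If $A_0=A_1$, then $m=\rho(A_1)$. If $A_j<A_i$, then $\tilde L_j<\tilde L_i$, so $\tilde L_i=L_i$. In that case \eqref{balance} is an equality for $j$, which gives the formula for $m$. Since $\rho(A)/A$ is nonincreasing, we also have $sr_i^2\le L_i\rho(A_i)\le L_i\,sr_ir_j/\tilde L_j$.

(b) Let $w$ be the integrand defining $\bar\eta=\eta(\underline A)$, and let $\phi=|\psi_{\bar A}-\psi_{\underline A}|\le\bar A$. From $\min\{1,y\}\le2(1-e^{-y})$ for $y\ge0$, we get $\max\{f_0,f_1\}\,\phi\le2w$. Also $|f_1-f_0|\le w+2\underline A\min\{f_0,f_1\}$. Thus
\[
J(\bar A)-J=\int|f_1-f_0|\,\phi\le5\bar A\bar\eta=5mJ.
\]
For $\psi=\psi_{A_1}$, identity \eqref{Jid} gives $\E_0\psi^2+\E_1\psi^2=(2+O(s))J$, while $|\E_1\psi^2-\E_0\psi^2|\le A_1J(A_1)$. As $\xi_1^2=\psi^2+O(mJ)$, the second moments under $f_0$ and $f_1$ follow. Next, $\E_1\xi_1=\E_1\varphi(\xi_1)=(\frac12+O(s))J$ and $\E_0\xi_1=\E_1\xi_1-J(A_1)$. Replacing $f_{1-k}$ by $h_k$ changes each moment by $O(\bar A\bar\eta)=O(sJ)$.

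(c) We have $|\chi|\le\min\{4\bar A,\ \phi+6\bar\eta\}$ and $g\le e^2\max\{f_0,f_1\}$. So $\E_g|\chi|\le C\bar\eta$ and $\E_g\chi^2\le CmJ$. Moreover $e^{\xi_0}-e^{-\xi_1}=(1+O(\bar A))\chi$, and
\[
\E_1[e^{\xi_0}-e^{-\xi_1}]=\int(e^{\xi_0}-1)(f_1-h_0)=O(mJ).
\]
Hence $\E_1\chi=O(mJ)$. The same holds under $f_0$ by symmetry, and under $h_0,h_1$ by the total variation bound.

(d) The ratio $h_1/f_0=e^{\ell-\xi_1}$ is nondecreasing in $\ell$, so the maximal coupling has the required order. By \eqref{nu}, with $\psi=\psi_{A_1}$,
\[
\E_{h_1}\psi-\E_0\psi=A_1\int|\nu|-(\E_{h_1}\psi)\int\nu.
\]
The claim follows because $|\E_{h_1}\psi|\le J+3\eta(A_1)\le A_1/2$.
\end{proof}

\subsection{The overshoot under Laplace noise}

Consider one side in the fine setting, with any threshold $b\ge0$, and drop its index. Let the data be i.i.d.\ from one of $f_0,f_1,h_0,h_1$. Put $Y_t=S_t-b-\sigma Z$. Given the walk $Y$, alarms occur independently with probabilities $pF(Y_t/\sigma)$. A superscript $y$ indicates conditioning on $Y_0=y$.

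\begin{lemma}\label{lem.over}
The first alarm $\tau$ has the following properties.
\begin{enumerate}
\item[(a)] $\E[e^{|S_\tau-b|/(4\sigma)};\ \tau<\infty]\le C$.
\item[(b)] If $\lambda\in[\frac12,2]$ and $\E e^{\lambda\xi}\le1$, then $\Pr[\tau<\infty]\le e^{-\lambda b+C\sigma}$.
\item[(c)] If $\E\xi<0$, then $\Pr[t<\tau<\infty]\le Ce^{-b/2-cJt}$. If $\E\xi>0$, then $\Pr[\tau>t]\le Ce^{b/2-cJt}$.
\item[(d)] If $\E\xi<0$ and $y\le R\sigma$, then $\Pr^y[\tau=\infty]\ge c_R\sigma$, where $c_R>0$ depends only on $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\hat Y=Y/\sigma$. By Lemma~\ref{lem.mom}, its steps $\zeta$ satisfy $|\zeta|\le1/6$, $\E\zeta^2=(1+O(s))p$ and $0<|\E\zeta|\le sp$.

Let $V(z)=\cosh(z_+/2)$, so that $|V'|\le V/2$ and $V''\le V/4$. If $\hat Y_{t-1}\le-1/6$, then $V$ does not change at step $t$. Otherwise $F(\hat Y_t)\ge F(-1/3)\ge1/3$. In that case Taylor's theorem bounds the expected change of $V$ by $(e^{1/6}/8+O(s))p\le p/6$ times the conditional mean of $V(\hat Y_t)$. In both cases,
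\[
\E[V(\hat Y_t)-V(\hat Y_{t-1})\mid\hat Y_{t-1}]\le\tfrac12\,\E[pF(\hat Y_t)V(\hat Y_t)\mid\hat Y_{t-1}].
\]
Summing gives $\E^yV(\hat Y_{\tau\wedge t})\le V(y/\sigma)+\frac12\E^y[V(\hat Y_\tau);\tau\le t]$. Since $V\ge1$, it follows that
\begin{equation}\label{uptail}
\E^y[V(\hat Y_\tau);\tau<\infty]\le2\big(\Pr\nolimits^y[\tau<\infty]+V(y/\sigma)-1\big).
\end{equation}

For the lower tail, let $a_t=\E^y[e^{\hat Y_t/2};\tau\ge t]$, $q_t=\E^y[e^{\hat Y_t/2};\tau=t]$ and $\kappa=1-1/\E e^{\zeta/2}\ge cp$. Then $(1-\kappa)a_{t+1}=a_t-q_t$, or equivalently
\[
\kappa a_t=q_t+(1-\kappa)(a_{t+1}-a_t).
\]
By \eqref{uptail}, $\sum q_t<\infty$. The part of $a_t$ on $\{\hat Y_t>0\}$ is at most $2q_t/p$. The remaining part tends to zero because $|\hat Y_t|\to\infty$ almost surely. So $a_t\to0$, and therefore $\kappa\sum a_t\le\sum q_t$. Since $F(z)\le e^z/2$,
\[
\E^y[e^{-\hat Y_\tau/2};\tau<\infty]\le\frac p2\sum a_t\le C\sum q_t.
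\]
Together with \eqref{uptail}, this gives
\begin{equation}\label{both}
\E^y[e^{|\hat Y_\tau|/2};\tau<\infty]\le C\big(\Pr\nolimits^y[\tau<\infty]+V(y/\sigma)-1\big).
\end{equation}
Now average over $y=-b-\sigma Z$. Part (a) follows from $|S_\tau-b|/\sigma\le|\hat Y_\tau|+|Z|$, $\E e^{|Z|/2}=2$ and Cauchy--Schwarz.

(b) For $y\le0$, \eqref{both} gives $\E^y[\,|Y_\tau|\mid\tau<\infty]\le C\sigma$. Optional stopping for the supermartingale $e^{\lambda Y_t}$ and Jensen's inequality then give
\begin{equation}\label{ruin}
\Pr\nolimits^y[\tau<\infty]\le e^{\lambda y+C\sigma}.
\end{equation}
This bound is trivial for $y>0$. Average it over $Z$.

(c) If $\E\xi<0$, then $\E e^{\xi/2}\le e^{-cJ}$ by Lemma~\ref{lem.mom}(b). Apply \eqref{ruin} with $\lambda=1/2$, starting from $Y_t$, and take expectations. If $\E\xi>0$, then $\E e^{-\xi/2}\le e^{-cJ}$, and
\begin{equation}\label{tail}
\Pr[\tau>2t]\le\Pr\big[\inf_{j\ge t}Y_j<0\big]+(1-p/2)^t.
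\end{equation}
Use the maximal inequality for $e^{-Y_j/2}$ and the bound $p\ge J$.

(d) By \eqref{ruin}, $\Pr^y[\tau=\infty]\ge\sigma/2$ whenever $y\le-C_1\sigma$, for a suitable constant $C_1$. Take $k=\lceil R'/p\rceil$, with $R'$ large in terms of $R$. The sum $S_k$ has negative mean, variance at least $R'\sigma^2/2$, and steps bounded by $\sigma$. By the Berry--Esseen theorem, $\Pr[S_k\le-(R+C_1)\sigma]\ge1/4$. Independently, there is no look in the first $k$ steps with probability $(1-p)^k\ge e^{-2R'-1}$. The Markov property completes the proof.
\end{proof}

The next lemma bounds the information lost to the overshoot.

\begin{lemma}\label{lem.loss}
In the fine setting with any $b_0,b_1\ge1/2$, put $\lambda_1=b_1$, $\lambda_0=-b_0$ and $U=S^1_T-\lambda_d$. Then
\[
\E_1\varphi(U)\le C\sigma_1^2+Ce^{-b_0/4}(\sigma_0^2+m)\one\{A_0\ne A_1\}.
\]
\end{lemma}

\begin{proof}
We use $\varphi(z)\le z^2(1+e^{-z})$. The event $\{d=1\}$ contributes at most $C\sigma_1^2$, by Lemma~\ref{lem.over}(a). By a change of measure, the event $\{d=0\}$ contributes at most
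\begin{equation}\label{dzero}
\E_1[U^2;d=0]+e^{-b_0}\,\E_{h_1}[U^2;d=0].
\end{equation}
On this event, $U=\sum_{t\le\tau_0}\chi(x_t)-(S^0_{\tau_0}-b_0)$. Let $t_k=k\lceil1/J\rceil$. If $t_k<\tau_0\le t_{k+1}$, then $|U|$ is at most
\[
U_k=\max_{t\le t_{k+1}}\Big|\sum_{j\le t}\chi(x_j)\Big|+|S^0_{\tau_0}-b_0|\,\one\{\tau_0<\infty\}.
\]
A sum of $t$ centered i.i.d.\ variables, each with variance $v$ and bounded by $a$, has fourth moment at most $3t^2v^2+ta^2v$. Combine this with Doob's inequality, Lemma~\ref{lem.mom}(c), Lemma~\ref{lem.over}(a) and $m\le\sigma_1$. Under both $f_1$ and $h_1$, we obtain
\[
(\E U_k^4)^{1/2}\le C(k+1)^2\Gamma,\qquad \Gamma=\sigma_1^2+(\sigma_0^2+m)\one\{A_0\ne A_1\}.
\]
The score $\xi_0$ has negative mean under $f_1$ and positive mean under $h_1$. By Cauchy--Schwarz and Lemma~\ref{lem.over}(c), \eqref{dzero} is at most
\[
C\Gamma\sum_{k\ge0}(k+1)^2e^{-ck}\big(e^{-b_0/4}+e^{-3b_0/4}\big)\le C\Gamma e^{-b_0/4}.\qedhere
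\]
\end{proof}

\subsection{Proof of error rates}

\begin{lemma}\label{lem.coarse}
For every pair $f_0,f_1$, the coarse parameters give a valid test with $\E_i[T]\le CL_i/J(\eps)$.
\end{lemma}

\begin{proof}
Let $p=J(A)/40$ with $A=\eps/12$. By Lemma~\ref{lem.trunc}(a), both $\E_0e^{\xi_1/8}$ and $\E_1e^{-\xi_1/8}$ are at most $\exp(-J(A)/16+2.2J(A)/64)\le e^{-p}$. Since $F(z)\le e^{z/8}$,
\[
\Pr\nolimits_0[\tau_1<\infty]\le e^{-b_1/8}\,\E e^{-Z^1/8}\sum_{t\ge1}pe^{-pt}\le\alpha.
\]
Arguing as in \eqref{tail} gives $\Pr_1[\tau_1>2t]\le2e^{b_1/8-pt}+e^{-pt/2}$. Hence $\E_1[T]\le Cb_1/p$. By concavity, $J(A)\ge J(\eps)/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.err}]
Only the fine setting remains. The test halts under both hypotheses by Lemma~\ref{lem.over}(c). Its error rates are continuous in $(b_0,b_1)$ because the threshold noise has a density.

Take $b_0=b_1=1/2$. Lemma~\ref{lem.loss} gives $\E_1\varphi(U)\le Cs$. Since $|e^{-z}-1|\le C(\varphi(z)+\sqrt{\varphi(z)})$,
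\[
1=\Pr\nolimits_{h_1}[T<\infty]=\E_1e^{-S^1_T}=\E_1e^{-\lambda_d}+O(\sqrt s).
\]
Thus $\Pr_1[d=0]=(1+e^{1/2})^{-1}+O(\sqrt s)>1/3$.

Raising $b_1$ can only increase $\Pr_1[d=0]$. So $\Pr_1[d=0]-\beta$ is positive whenever $b_0=1/2\le b_1$. By Lemma~\ref{lem.over}(c), it is negative when $b_0$ is large, uniformly in $b_1$. The symmetric statements hold for $\Pr_0[d=1]-\alpha$. The Poincar\'e--Miranda theorem says that two continuous functions on a rectangle have a common zero if the first takes opposite signs on one pair of opposite sides and the second does so on the other pair. This gives the thresholds.
\end{proof}

\subsection{Proof of sample size}\label{app.upper}

From now on, the thresholds in the fine setting are calibrated. Let $\alpha'=\Pr_{h_1}[d=1]$ be the Type I error under the surrogate null.

\begin{lemma}\label{lem.gain}
In the fine setting, $\alpha'\le0.62$ and
\[
\log(\alpha'/\alpha)\ge\max\big\{c\min\{b_1\rho(A_1),\sigma_1\},\ \ cb_1\rho(A_1)-C\big\}.
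\]
\end{lemma}

\begin{proof}
Drop the index $1$ from the quantities of side $1$, and write $\eta=\eta(A_1)>0$ and $\rho=\rho(A_1)$. Lemma~\ref{lem.over}(b) with $\lambda=1$ gives $\alpha'\le e^{-b+C\sigma}\le0.62$.

Let $k=\lfloor c_1\min\{b/J,\ \sigma/(A\eta)\}\rfloor$ for a small constant $c_1$. For small $s$ we have $k\ge1$, so $kA\eta\asymp\min\{b\rho,\sigma\}$. Define
\[
\mathcal E_R=\{d=1,\ T\ge k,\ Z\ge-R,\ S_T\le b+R\sigma\}.
\]
Kolmogorov's inequality gives $\Pr_1[\max_{t\le k}S_t\ge b/2]\le Cc_1$. By Lemma~\ref{lem.over}(a), if $R\sigma\le1/4$ then $\Pr_1[\mathcal E_R]\ge2/3-Ce^{-R/4}-Cc_1$. Fix a large constant $R$ and take $c_1$ small, so that $\Pr_1[\mathcal E_R]\ge1/2$. In particular, $\alpha'\ge\E_1[e^{-S_T};\mathcal E_R]\ge ce^{-b}$.

For $\lambda\in[1,2]$, Lemma~\ref{lem.mom}(b) and (d) give
\[
\E_0e^{\lambda\xi}\le\E_he^{\lambda\xi}-cA\eta=\E_1e^{(\lambda-1)\xi}-cA\eta\le1+C(\lambda-1)J-cA\eta.
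\]
So Lemma~\ref{lem.over}(b) applies under $f_0$ with $\lambda=1+c\rho$, and $\alpha\le Ce^{-(1+c\rho)b}$. This proves the second bound in the maximum.

For the first bound, draw i.i.d.\ pairs $(x_t,x'_t)$ from the coupling of Lemma~\ref{lem.mom}(d). Run the test on both streams with the same internal randomness. Then $\tau_1'\ge\tau_1$ and $\tau_0'\le\tau_0$, so $d'=1$ implies $d=1$. Hence
\[
\alpha'-\alpha\ge\Pr[d=1,\ \tau_1'=\infty].
\]
Let $\delta_j=\xi(x_j)-\xi(x_j')\in[0,\sigma/6]$ and $D_t=\sum_{j\le t}\delta_j$.

On $\mathcal E_{R+1}$ we have $Y_T\le(2R+2)\sigma$, and $(\log F)'\ge c$ on $(-\infty,2R+2]$. Condition on $\mathcal E_{R+1}\cap\{T=t\}$ and on everything up to time $t$ except the value of $Z^1_t$. Side $1$ of the primed run has raised no earlier alarm. It raises none at time $t$ with probability
\[
1-\frac{F((Y_t-D_t)/\sigma)}{F(Y_t/\sigma)}\ge c\min\{D_t/\sigma,1\}.
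\]
After that, it never raises one with probability at least $c\sigma$, by Lemma~\ref{lem.over}(d). Therefore
\begin{equation}\label{gain}
\alpha'-\alpha\ge c\,\E_h[\min\{D_T,\sigma\};\mathcal E_{R+1}]\ge ce^{-b}\sum_{j\le k}\E_1[\delta_j;\ \mathcal E_{R+1},\ D_k\le\sigma].
\end{equation}
In the last step we changed the law of $x_t$ from $h$ to $f_1$, keeping the conditional law of $x'_t$ given $x_t$. Since $f_1\asymp h$, we still have $\E_1\delta_j\asymp A\eta$.

Changing $x_j$ moves each $S_t$ by less than $\sigma$. So \eqref{shift} gives $\Pr_1[\mathcal E_{R+1}\mid x_j,x_j']\ge e^{-1}\Pr_1[\mathcal E_R]>0.18$. Markov's inequality for $D_k-\delta_j$ gives $\Pr_1[D_k>\sigma\mid x_j,x_j']\le Cc_1\le0.1$. Each summand in \eqref{gain} is thus at least $cA\eta$. Hence $\alpha'-\alpha\ge c\alpha'\min\{b\rho,\sigma\}$, which proves the first bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
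Finiteness of $n=\E_1[T]$ follows from Lemmas~\ref{lem.over}(c) and \ref{lem.coarse}.

\emph{Fine setting.} Take $h=h_1$ and let $I=D(f_1\|h)\asymp J$. We first check that $b_i\ge cL_i$. The test is $\eps_*$-DP, and
\[
\eps_*\eta(A_1)=12\rho(A_1)J(A_1)/(sr_1)\le CJ.
\]
The linear bound of Theorem~\ref{thm.lower} and Lemma~\ref{lem.over}(a) therefore give $K_1\le CnI\le C\E_1S^1_{\tau_1}\le Cb_1$. The argument for $b_0$ is symmetric.

Put $\Delta=L_1\rho(A_1)$ and $G=sr_1^2L_1/\tilde L_1$. Then $s^{3/2}r_1^2\le G\le\min\{\Delta,\sigma_1\}$. By Lemma~\ref{lem.gain},
\begin{equation}\label{gain2}
\log(\alpha'/\alpha)\ge\max\{cG,\ c\Delta-C\}\ge cs^{3/2}\Delta.
\end{equation}
The last inequality holds because $G=\Delta$ if $r_1<1$, while $G\ge s^{3/2}$ if $r_1=1$.

Next we show that the loss in Lemma~\ref{lem.loss} is at most $C\sqrt s\,G$. We have $\sigma_1^2=s^2r_1^2\le\sqrt s\,G$, which settles the case $A_0=A_1$. For the other two cases we use Lemma~\ref{lem.mom}(a).
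\begin{itemize}
\item If $A_0<A_1$, then $G=sr_1^2$, $\sigma_0\le\sigma_1$ and $m=sr_0r_1/\tilde L_0\le\sqrt s\,G$.
\item If $A_0>A_1$, then $\sigma_0\le L_0\sigma_1$ and $m\le sr_1^2L_0/\tilde L_1^2\le L_0\sqrt s\,G$. The powers of $L_0$ are absorbed by $e^{-b_0/4}\le e^{-cL_0}$.
\end{itemize}

By Wald's identity and a change of measure,
\[
nI=\E_1S^1_T=\E_1\varphi(U)+\big(\E_1\lambda_d+1-\E_he^{\lambda_d}\big)\le C\sqrt s\,G+\kl(1-\beta,\alpha').
\]
Here we maximized the expression in parentheses over $\lambda_0$ and $\lambda_1$. For $a\le0.62$, the derivative of $\kl(1-\beta,a)$ with respect to $\log a$ is $-(1-\beta-a)/(1-a)\le-0.04$. Hence
\[
K_1-nI\ge0.04\log(\alpha'/\alpha)-C\sqrt s\,G\ge cs^{3/2}\Delta,
\]
by \eqref{gain2}, provided $s$ is small enough. We now fix $s$.

In particular $n\le K_1/I$. Since $A_1\ge r_1s\eps/(12M)$, we get $u\le\eps n\eta(A_1)\le C(M/s)\Delta/r_1$. If $r_1=1$, this bounds $u$ by $C(M/s)\Delta$. If $r_1<1$, then $\Delta\le r_1^2$, so $u^2\le C(M/s)^2\Delta$. In both cases $K_1-nI\ge cs^{7/2}M^{-2}\min\{u,u^2\}$.

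\emph{Coarse setting.} Let $A'=s\eps/(12M)$. Almost everywhere on $[A',MA']$ we have $J'(A)/J(A)\ge\rho(A)/A>s/A$. Hence $J(\eps)\ge M^sJ(A')$, and Lemma~\ref{lem.coarse} gives $nJ(A')\le CL_1M^{-s}$. Take $h=h_1^{A'}$. By Lemma~\ref{lem.trunc},
\[
nD(f_1\|h)\le CL_1M^{-s},\qquad u\le(\eps/A')\,nJ(A')\le C(M/s)L_1.
\]
Fix a universal $M$ so large that the first bound is at most $K_1/2$. Then $K_1-nD(f_1\|h)\ge c(s/M)u$.

Since $s$ and $M$ are now universal constants, the theorem follows in both settings.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor.same}]
Theorem~\ref{thm.lower} with $h=h_1^\eps$, together with Lemma~\ref{lem.trunc}, gives $N_1(\eps)\ge cL_1/J(\eps)$. Lemma~\ref{lem.coarse} gives the reverse bound. Theorem~\ref{thm.main} and the concavity of $J$ then give $\E_1[T]\le CN_1(\eps)$.

For the second claim, take $n,h,u$ from Theorem~\ref{thm.upper} and let $I=D(f_1\|h)$. Let $n'\le n$ be the expected sample size under $H_1$ of another valid $\eps$-DP test. If $n'\ge2W_1$, then $n\le Cn'\le2C(n'-W_1)$. So assume that $n'<2W_1$. Then $D_1=D(f_1\|f_0)$ is finite and $n\le CW_1$.

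Apply Theorem~\ref{thm.lower} to the density $(1-\theta)f_0+\theta h$, with $\theta=c_1/L_1^2$ and $B=2+\log(1/\theta)$. Theorem~\ref{thm.upper} gives $u\le CL_1$, and hence $u^2\le CL_1(K_1-nI)$. Also $B^2\le C\theta^{-1/2}$. For small $c_1$, convexity of $D$ therefore gives
\[
K_1\le n'\big((1-\theta)D_1+\theta I\big)+\tfrac\theta2(K_1-nI).
\]
Since $n'\le n$ and $nI\le K_1$, it follows that
\[
n'D_1-K_1\ge\tfrac\theta2(K_1-n'I)\ge\tfrac\theta2K_1(1-n'/n).
\]
Dividing by $K_1$ and using $n\le CW_1$ gives $n-n'\le(C/\theta)(n'-W_1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.ex}]
Let $a=\log\frac{1+2\delta}{1-2\delta}$ in the Bernoulli case and $a=\delta\sqrt{\log(1/\delta)}$ in the Gaussian case. In both cases $D_1=D(f_1\|f_0)\asymp\delta^2$. We show that the excess over $W_1$ is of order $a^2/(\eps^2D_1)$. In this proof, $O(\cdot)$ refers to $\delta\to0$ with $\alpha,\beta,\eps$ fixed.

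For the upper bound, take $n,h,u$ from Theorem~\ref{thm.upper}. Splitting the integral at $|\ell|=4a$, and using $h\le e^2f_1$ on the Gaussian tails, gives
\[
D_1-D(f_1\|h)=\E_1\log\frac h{f_0}\le\int(e^\ell-1)(h-f_0)\le Ca\,\TV(h,f_0)+O(\delta^7).
\]
Corollary~\ref{cor.same} gives $n=O(\delta^{-2})$. For small $\delta$, it follows that
\[
nD_1-K_1\le Cau/\eps-c\min\{u,u^2\}+O(\delta^5)\le Ca^2/\eps^2.
\]

For the lower bound, it suffices to consider valid $\eps$-DP tests whose expected sample size $n'$ lies in $[W_1,2W_1]$. Let $\theta=c_1a/(\eps^2W_1)=O(a\delta^2)$. Form $h$ from $f_0$ by moving mass $\theta$ from $\{\ell\le-a\}$ to $\{\ell\ge a\}$, proportionally to $f_0$ on each set. Both sets have $f_0$-probability at least $\delta$, so
\[
D_1-D(f_1\|h)\ge e^a(\theta-\theta^2/\delta)-e^{-a}(\theta+\theta^2/\delta)\ge a\theta.
\]
Now replace $h$ by the density proportional to $\max\{h,f_1/e\}$. This increases $D(f_1\|h)$ and $\TV(h,f_0)$ by at most $O(\delta^{10})$, and it allows $B=2$ in Theorem~\ref{thm.lower}. We obtain
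\[
n'D_1-K_1\ge n'a\theta/2-C(\eps n'\theta)^2\ge(c_1/2-Cc_1^2)\,a^2/\eps^2.
\]
Choosing $c_1$ small completes the proof.
\end{proof}

\subsection{Proof that the constant cannot be one}

\begin{proof}[Proof of Theorem~\ref{thm.fail}]
Fix $\eps$ and $\beta$, and write $N(\alpha)$ for $N_1(\eps)$. Suppose that for every sufficiently small $\alpha$ some test attains both infima. By Lemma~\ref{lem.coarse}, these tests have $\E_0[T]\le k$ for some $k$ that does not depend on $\alpha$.

What a test does at time $0$ is independent of the data. Hence $\Pr_0[d=0,T\ge1]\ge1-\alpha-\beta\ge1/3$, and Markov's inequality gives $\Pr_0[d=0,\,1\le T\le6k]\ge1/6$. Changing the first $\lfloor6k\rfloor$ entries and using privacy,
\[
\beta\ge\Pr\nolimits_1[d=0,\ T\ge1]\ge e^{-6k\eps}/6=:3\gamma.
\]
So $\Pr[T=0,d=0]\le\beta-3\gamma$. For $\alpha\le\gamma$, it follows that $\Pr[T\ge1]\ge1-\beta+2\gamma$.

Now run this test on the stream $(1,x_1,x_2,\dots)$, without counting the fictitious first entry. The result is an $\eps$-DP test that is valid for the levels $e^\eps\alpha$ and $\beta$. Under $H_1$ it saves $\Pr[T\ge1]$ observations on average. Thus $N(e^\eps\alpha)\le N(\alpha)-(1-\beta+2\gamma)$ for all small $\alpha$. Iterating gives
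\[
\liminf_{\alpha\to0}\ \eps N(\alpha)/L_1\ge1-\beta+2\gamma.
\]

On the other hand, consider the following test. With probability $\beta-\gamma$, it accepts $H_0$ at time $0$. Otherwise it reads $\lceil\eps^{-1}\log(1/(\alpha\gamma))\rceil$ observations and rejects $H_0$ exactly when their sum plus $Z/\eps$ is at least $L_1/\eps$, where $Z$ is Laplace noise. This test is valid and $\eps$-DP. It shows that $\limsup_{\alpha\to0}\eps N(\alpha)/L_1\le1-\beta+\gamma$, a contradiction.
\end{proof}

\end{document}
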